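# A Short Regret Proof for Randomized Learning-Rate Q-Learning in Continuing Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted randomized Q-learning (D-RandQ) has a high-probability, gap-independent regret bound in continuing MDPs. The existing proof uses sixteen lemmas, an imported Dirichlet anti-concentration theorem, and a matrix recursion over interaction times. We prove the same theorem, for the same algorithm and parameters, from five short lemmas and textbook probability. Anti-concentration is unnecessary, because the prior mass already keeps the estimates close enough to optimistic. The recursion is also unnecessary, because the value errors telescope along the trajectory. The proof yields a sharper bound, with no error-propagation factor, and it remains valid when every random learning rate is replaced by its mean.

## 1 Introduction

Randomized learning-rate Q-learning explores by keeping an ensemble of estimates with beta-distributed step sizes. It was introduced and analyzed for episodic Markov decision processes (MDPs) (Tiapkin et al., 2023; Wang et al., 2026). Anonymous (2026), which we call the source paper, carries the method to continuing discounted MDPs. Its main theorem gives the algorithm D-RandQ a finite-sample action-gap bound, of order $T/\sqrt{\log T}$ for fixed problem parameters.

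That proof has two demanding parts. Exact optimism is obtained from an empirical-likelihood bound and Gaussian anti-concentration for Dirichlet sums. Estimation errors are then propagated through powers of a $T\times T$ matrix, with separate treatment of self-loops and stage boundaries. This raises a question: ***Does the regret theorem need either part?*** We show that it needs neither.

### 1.1 Main contributions

- **A short proof.** We prove Theorem 1 of the source paper in full, assuming none of its lemmas. The only outside facts are Hoeffding's lemma and two basic properties of gamma variables.
- **A sharper bound.** The proof removes the factor $\Gamma_T$, which asymptotically equals $(1-\gamma)^{-1}$ (Theorem 2).
- **Weaker requirements.** The three tuning constants may be any positive numbers, and the learning rates need not be random.

### 1.2 Related work

To our knowledge, the source paper contains the only earlier proof of the theorem. Table 1 compares the two arguments.

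| Step | Source paper | This work |
|---|---|---|
| Lower bound on estimates | Empirical likelihood, mixture martingale, Dirichlet anti-concentration | Concentration and AM–GM |
| Learning-rate noise | Beta Stein identity and stopped martingales, for both ensembles | One Chernoff bound, for the slow ensemble |
| Error propagation | Occurrence matrix, exceptional visits and samples | One telescoping sum |

Table 1: Ingredients of the two proofs.

**Optimistic Q-learning and continuing control.** Our telescoping follows Wei et al. (2020, Lemma 3), who bound the action gaps of bonus-based Q-learning by cancelling value errors at consecutive times. Liu & Su (2020) use a similar cancellation. Geometrically growing stages, and the comparison of consecutive stage lengths, come from Zhang et al. (2020). Szita & Lőrincz (2008, Lemma A.5) show, for a model-based method, that an optimistic prior of order $1/N$ offsets noise of order $1/\sqrt N$ up to a small uniform loss. Our Lemma 4 applies their idea.

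**Randomized exploration and learning-rate randomization.** The link between beta step sizes and Dirichlet averages underlies the work of Tiapkin et al. (2023), and the fast/slow design is due to Wang et al. (2026). Concentration of Dirichlet averages is well known (Marchal & Arbel, 2017; Belomestny et al., 2023), as is its derivation through gamma variables (see Perrault et al., 2024). We include a proof for completeness. From the source paper we keep the elementary invariants, the treatment of the fast ensemble as a bounded perturbation, and the device of revealing a stage's learning rates only when it ends. Our contribution is to show that these tools suffice for D-RandQ.

## 2 Problem setup

**Discounted MDP.** The MDP has $S$ states, $A$ actions, and discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. At time $t$ the learner is in state $s_t$ and chooses $a_t$, and we write $x_t=(s_t,a_t)$. Given the past, the reward $R_t\in[0,1]$ and next state $s_{t+1}$ have a joint law that depends only on $x_t$. The initial state is arbitrary, and no recurrence or gap condition is assumed.

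**Optimal values.** The functions $Q^*$ and $V^*(s)=\max_aQ^*(s,a)$ take values in $[0,H]$. By the Bellman equation,

$$\xi_t=R_t+\gamma V^*(s_{t+1})-Q^*(x_t)$$

has mean zero given the past and $x_t$. Its conditional support lies in an interval of length $1+\gamma H=H$.

**Action-gap regret.** The quantity to be bounded is

$$\mathrm{Regret}_\Delta(T)=\sum_{t=1}^T g_t,\qquad g_t=V^*(s_t)-Q^*(x_t).$$

**Snapshot convention.** A table with subscript $t$ is taken just before $a_t$ is chosen. Subscript $T+1$ denotes the final table.

## 3 The Discounted Randomized Q-Learning algorithm

**Stage schedule and theoretical parameters.** Given an integer $T\ge2$ and $\delta\in(0,1)$, set

$$U=2H,\qquad L=\left\lceil\frac{\log(TH^2)}{\log(1/\gamma)}\right\rceil\ge1,\qquad M_q=\lfloor L(1+1/L)^q\rfloor,\qquad \eta_q=(M_q+1)^{-1/2},$$

$$\ell=\log\frac{128SAT}{\delta},\qquad J=\lceil c_J\ell\rceil,\qquad \kappa=c_\flat\ell,\qquad n=\lceil c_0\kappa\ell\rceil .$$

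Our $\kappa$ and $n$ are the source paper's $\kappa^\flat$ and $n_0^\flat$. That paper takes $c_J\approx25.2$, $c_\flat=8$, and $c_0\approx2782$. We allow any positive constants.

**Stored estimates and updates.** The visits to each state–action pair are split into consecutive *stages* $q=0,1,\dots$ of lengths $M_q$. The algorithm stores fast heads $\widehat Q^j$ and slow heads $\widehat Q^{\flat,j}$ for $j=1,\dots,J$. It also stores a fast value $\widehat V$, a committed table $\widetilde Q$, and a policy table $Q$. All entries start at $U$, and $\widetilde V(s)=\max_a\widetilde Q(s,a)$ throughout. Ties are broken by a fixed rule.

> **Algorithm 1** (D-RandQ; Anonymous, 2026). For $t=1,\dots,T$:
>
> 1. Play $a_t\in\arg\max_aQ(s_t,a)$ and observe $R_t,s_{t+1}$. Let $x=x_t$ be in stage $q$, with $m$ earlier visits in total and $m^\flat$ in this stage.
> 2. Compute the targets $\widehat Y_t=R_t+\gamma\widehat V_t(s_{t+1})$ and $Y_t=R_t+\gamma\widetilde V_t(s_{t+1})$.
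> 3. For each $j$, draw fresh independent $w\sim\mathrm{Beta}(L+1,m+1)$ and $w^\flat\sim\mathrm{Beta}(1/\kappa,(n+m^\flat)/\kappa)$, and set
> $$\widehat Q^j(x)\leftarrow(1-w)\widehat Q^j(x)+w\widehat Y_t,\qquad \widehat Q^{\flat,j}(x)\leftarrow(1-w^\flat)\widehat Q^{\flat,j}(x)+w^\flat Y_t .$$
> 4. If this visit completes the stage, *commit* $\widetilde Q(x)\leftarrow\max_j\widehat Q^{\flat,j}(x)$ and reset every $\widehat Q^{\flat,j}(x)$ to $U$.
> 5. Set $Q(x)\leftarrow\eta_q\max_j\widehat Q^j(x)+(1-\eta_q)\widetilde Q(x)$. Then set $\widehat V(s_t)\leftarrow\max_j\widehat Q^j(s_t,a)$, where $a$ maximizes $Q(s_t,\cdot)$.

## 4 Main results

Fix $c_J,c_\flat,c_0>0$. Below, $C$ depends only on these three numbers and may change between displays. With the source paper's choices, $C$ is universal and the following statement is that paper's Theorem 1.

**Theorem 1** (Action-gap regret bound). *Let $T\ge2$ and $\delta\in(0,1)$, and put $\rho=\gamma(1+2/L)$ and $\Gamma_T=\sum_{k=0}^{T-1}\rho^k$. Then $0<\rho<1$, so $\Gamma_T\le(1-\rho)^{-1}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

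$$\mathrm{Regret}_\Delta(T)\le\min\left\{HT,\ C\Gamma_TH\left[\frac{T}{\sqrt{L+1}}+L\big\{\ell^2\sqrt{SAT}+SA\ell^3\big\}\right]\right\}.\tag{1}$$

We deduce this from a stronger estimate.

**Theorem 2** (Bound without the propagation factor). *In the same setting, with probability at least $1-\delta$,*

$$\mathrm{Regret}_\Delta(T)\le CH\left[\frac{T}{\sqrt{L+1}}+\frac T\ell+\ell^{3/2}\sqrt{LSAT}+LSA\ell^3\right].\tag{2}$$

**Corollary 1** (Liu–Su $\gamma$-regret). *With probability at least $1-\delta$, the bound (2) also holds for $\sum_{t=1}^T\{(1-\gamma)V^*(s_t)-R_t\}$.*

The three proofs are in Appendix B.

**Remark (Fixed-discount asymptotics).** For fixed $S,A,\gamma,\delta$, both $L$ and $\ell$ have order $\log T$, and $\Gamma_T\to H$. The leading term of (2) therefore saves a factor $H$ over that of (1). The rate in $T$ is unchanged.

**Remark (Deterministic learning rates).** Suppose every beta draw is replaced by its mean. Then each committed value equals the average (3) below, so (6) holds trivially. Lemma 2 is no longer needed and the rest of the proof is unchanged. All three results thus hold for this deterministic algorithm too.

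### 4.1 Overview of the approach

A committed value is close to the average of $N$ numbers: the targets of its stage, together with $n$ copies of $U$. We use this fact once in each direction.

From below, the copies of $U$ add at least $Hn/N$ relative to $Q^*$, while noise subtracts $O(H\sqrt{\ell/N})$. The net loss is $O(H\ell/n)=O(H/\ell)$ for every $N$. Bootstrapping multiplies this loss by $H$, but the regret counts it with weight $1-\gamma=1/H$. Giving up exact optimism therefore costs $O(HT/\ell)$, which fits within (1).

From above, a value built from $M_q$ targets is used for at most $M_{q+1}\approx M_q$ visits. The committed values along the trajectory therefore sum to little more than the targets do. The regret is the difference of these two sums, up to a telescoping term and three simple error terms.

## 5 Conclusion

The regret theorem for D-RandQ follows from concentration, approximate optimism, and telescoping, and it does not depend on randomized exploration. The argument pays a term $T/\ell$, which is of lower order here. It therefore does not replace anti-concentration in the episodic $\sqrt T$ bounds, and it does not settle whether D-RandQ attains a $\sqrt T$ rate.

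## References

Anonymous. Randomized learning-rate Q-learning for continuing discounted MDPs. Submission to *ICLR 2027*, 2026.

D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. *arXiv:2304.03056*, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. Liu and H. Su. Regret bounds for discounted MDPs. *arXiv:2002.05138*, 2020.

O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *arXiv:1705.00048*, 2017.

P. Perrault, D. Belomestny, P. Ménard, É. Moulines, A. Naumov, D. Tiapkin, and M. Valko. A new bound on the cumulant generating function of Dirichlet processes. *arXiv:2409.18621*, 2024.

I. Szita and A. Lőrincz. The many faces of optimism (extended version). *arXiv:0810.3451*, 2008.

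D. Tiapkin, D. Belomestny, D. Calandriello, É. Moulines, R. Munos, A. Naumov, P. Perrault, M. Valko, and P. Ménard. Model-free posterior sampling via learning rate randomization. In *NeurIPS*, 2023.

H. Wang, X. Xu, and Y. Chi. Provably efficient and agile randomized Q-learning. In *AISTATS*, 2026.

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*, 2020.

Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS*, 2020.

## A Notation and technical conventions

We identify a stage with its set $I$ of visit times, so distinct stages are disjoint. Let $K$ be the number of stages completed by time $T$, over all pairs. For a completed stage $I$, let $Z_I$ be the value it commits, and put

$$N_I=n+|I|,\qquad \bar Z_I=\frac1{N_I}\Big(nU+\sum_{t\in I}Y_t\Big).\tag{3}$$

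Set $c=1+4\sqrt{c_\flat(c_J+2+1/c_J)}$ and $\varepsilon=c^2H\ell/n$.

We use the following textbook facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $\xi$ has mean zero and lies in an interval of length $H$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2H^2/8}$ for all real $\lambda$.
- **Gamma variables.** Let $G,G'$ be independent unit-rate gamma variables with shapes $\alpha,\alpha'$. Then $\mathbb Ee^{vG}=(1-v)^{-\alpha}$ for $v<1$. Also, $G/(G+G')$ has law $\mathrm{Beta}(\alpha,\alpha')$ and is independent of $G+G'$.

## B Proofs of the main results

**Proof roadmap.** Lemma 1 records deterministic properties of the algorithm. Lemmas 2 and 3 provide one good event $\mathcal E$. On that event, Lemma 4 bounds the committed values from below and Lemma 5 bounds their sum from above.

*Proof of Theorem 2.* Work on $\mathcal E$, and let $E_t=\widetilde V_t(s_t)-V^*(s_t)$. Substituting the definitions of $Y_t$ and $\xi_t$ verifies the identity

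$$
\begin{aligned}
g_t={}&\big[\widetilde V_t(s_t)-\widetilde Q_t(x_t)\big]+\big[\widetilde Q_t(x_t)-Y_t\big]+\xi_t\\
&+\gamma\big[\widetilde V_t(s_{t+1})-\widetilde V_{t+1}(s_{t+1})\big]+\big[\gamma E_{t+1}-E_t\big].
\end{aligned}\tag{4}
$$

Sum each of the five terms over $t\le T$.

1. The first sum is at most $2UT/\sqrt{L+1}$, by Lemma 1(b).
2. The second is at most $U(SAL+3T/L+nK)+cH\ell\sqrt{KT}$, by Lemma 5.
3. The third is at most $H\sqrt{\ell T}$, by Lemma 3.
4. The fourth is at most $UK$, since $\widetilde V$ lies in $[0,U]$ and changes only at commits.
5. For the fifth, we have $E_1\ge0$ and $E_{T+1}\le U$, and Lemma 4 gives $E_t\ge-H\varepsilon$. Hence
$$\sum_{t=1}^T(\gamma E_{t+1}-E_t)=\gamma(E_{T+1}-E_1)-(1-\gamma)\sum_{t=1}^TE_t\le U+\varepsilon T.$$

Lemma 1(c) gives $K\le2LSA\ell$. The parameter choices give $n\le C\ell^2$ and $\varepsilon\le CH/\ell$. Adding the five bounds proves (2). ∎

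*Proof of Theorem 1.* The definition of $L$, with $\log(1/\gamma)\ge1/H$ and $\log H\le H-1$, gives

$$\gamma^{-L}\ge2H^2,\qquad L+1\le2+H\log T+2H(H-1)\le H^2(2+\log T)\le H^2\ell.\tag{5}$$

Since $\Gamma_T,L,\ell\ge1$, every term of (2) other than $T/\ell$ is dominated by its counterpart in (1). If $T\le L$, then $T/\ell\le LSA\ell^3$. If $T>L$, then $\rho\ge\gamma$ and (5) give

$$\Gamma_T\ge\sum_{k<L}\gamma^k=H(1-\gamma^L)\ge\frac H2,\qquad\text{so}\qquad \frac T\ell\le\frac{T}{\sqrt\ell}\le\frac{HT}{\sqrt{L+1}}\le\frac{2\Gamma_TT}{\sqrt{L+1}}.$$

Thus (2) implies the second bound in (1). The first holds because $g_t\le H$.

Finally, suppose $\rho\ge1$. Then $\gamma\ge L/(L+2)$, so $H\ge1+L/2$, and (5) yields $2(1+L/2)^2\le(1+2/L)^L$. For $L=1$ this reads $9/2\le3$. For $L\ge2$ it implies $8\le e^2$. Both are false, so $\rho<1$. ∎

*Proof of Corollary 1.* As in the source paper, write

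$$(1-\gamma)V^*(s_t)-R_t=g_t-\xi_t+\gamma\{V^*(s_{t+1})-V^*(s_t)\}.$$

On $\mathcal E$, the sum over $t$ is at most $\mathrm{Regret}_\Delta(T)+H\sqrt{\ell T}+H$. The last two terms are absorbed in (2). ∎

## C Algorithmic invariants

**Lemma 1** (Range, near-greediness, and stage counts). *On every run:*

*(a) all stored estimates and targets lie in $[0,U]$;*

*(b) $\widetilde V_t(s_t)-\widetilde Q_t(x_t)\le2U/\sqrt{L+1}$;*

*(c) $M_{q+1}\le(1+3/L)M_q$ and $K\le2LSA\ell$.*

*Proof.* (a) Updates use convex combinations and maxima, and $1+\gamma U\le U$.

(b) Initially $Q=\widetilde Q$, and step 5 recomputes $Q(x)$ whenever $\widetilde Q(x)$ changes. Since $M_q\ge L$, part (a) gives $|Q_t-\widetilde Q_t|\le U/\sqrt{L+1}$ entrywise. The claim follows because $a_t$ maximizes $Q_t(s_t,\cdot)$.

(c) Since $M_q\ge L$,

$$M_{q+1}\le(1+1/L)(M_q+1)\le(1+1/L)M_q+2\le(1+3/L)M_q.$$

If a pair completes stage $q$ by time $T$, then $2^{q/L}\le(1+1/L)^q\le M_q+1\le2T$. Each pair therefore completes at most $1+L\log_2(2T)\le2L\ell$ stages. ∎

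## D Probabilistic inputs

**Lemma 2** (Concentration of one head). *Fix $y_0,\dots,y_M\in[0,U]$. Let $z_0=y_0$ and $z_i=(1-w_i)z_{i-1}+w_iy_i$, with independent $w_i\sim\mathrm{Beta}(1/\kappa,(n+i-1)/\kappa)$. Put $N=n+M$ and $\bar z=(ny_0+y_1+\dots+y_M)/N$. For every $u>0$ and either sign,*

$$\mathbb P\Big\{\pm(z_M-\bar z)>2U\sqrt{\kappa u/N}\Big\}\le e^{-u}.$$

*Proof.* Take independent gamma variables $G_0,\dots,G_M$ with shapes $\alpha_0=n/\kappa$ and $\alpha_i=1/\kappa$ for $i\ge1$. Let $D_i=G_0+\dots+G_i$. By induction, the gamma fact in Appendix A shows that $G_1/D_1,\dots,G_i/D_i,D_i$ are independent and that $G_i/D_i$ has the law of $w_i$. We may therefore take $w_i=G_i/D_i$. The recursion becomes $D_iz_i=D_{i-1}z_{i-1}+G_iy_i$, so $z_M=\sum_iG_iy_i/D_M$.

Put $\lambda=\sqrt{\kappa u/N}$ and $z=\bar z+2\lambda U$. If $z\ge U$, the event $z_M>z$ is empty. Otherwise $\lambda<1/2$, and the numbers $v_i=\lambda(y_i-z)/U$ satisfy

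$$|v_i|\le\lambda,\qquad \sum_i\alpha_iv_i=-2u,\qquad \sum_i\alpha_iv_i^2\le u.$$

Markov's inequality and the bound $-\log(1-v)\le v+v^2$ for $|v|\le1/2$ now give

$$\mathbb P\{z_M>z\}=\mathbb P\Big\{\sum_iv_iG_i>0\Big\}\le\mathbb Ee^{\sum_iv_iG_i}=\prod_i(1-v_i)^{-\alpha_i}\le e^{-u}.$$

For the other sign, replace each $y_i$ by $U-y_i$. ∎

**Lemma 3** (The good event). *There is an event $\mathcal E$ of probability at least $1-\delta$ on which every stage $I$ completed by time $T$ satisfies*

$$-cH\sqrt{\ell/N_I}\ \le\ Z_I-\bar Z_I\ \le\ cH\ell/\sqrt{N_I},\tag{6}$$

$$\Big|\sum_{t\in I}\xi_t\Big|\le H\sqrt{\ell|I|},\tag{7}$$

*and on which (7) also holds for $I=\{1,\dots,T\}$.*

*Proof.* The law of a slow learning rate depends only on its position within its stage. Moreover, the rest of the algorithm reads the slow heads only at a commit. We may therefore postpone all slow draws and updates of a stage until its last transition has been observed. This leaves the joint law of the trajectory, targets, and committed values unchanged.

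Fix $t$, and condition on the history of this postponed execution through the observation of $(R_t,s_{t+1})$. If $t$ completes a stage $I$, its targets are now fixed and its rates have yet to be drawn. So $Z_I$ is the maximum of $J$ independent copies of the variable $z_M$ in Lemma 2, with $y_0=U$ and $\bar z=\bar Z_I$. The radius in that lemma is $4H\sqrt{c_\flat\ell u/N_I}$.

- Take $u=\ell+J\le(c_J+2)\ell$. The upper bound in (6) fails only if some head is too large, which has probability at most $Je^{-\ell-J}\le e^{-\ell}$.
- Take $u=\ell/J\le1/c_J$. The lower bound fails only if all $J$ heads are too small, which has probability at most $(e^{-\ell/J})^J=e^{-\ell}$.

A union bound over $t$ shows that (6) fails with probability at most $2Te^{-\ell}$.

For (7), fix a pair $x$ and an index $q<T$, and put $M=M_q$. Let $b_t$ indicate that time $t$ is a visit to $x$ in stage $q$. Each $b_t$ is known before transition $t$, and $\sum_tb_t\le M$. Applying Hoeffding's lemma conditionally at each time gives

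$$\mathbb E\exp\Big\{\sum_{t\le T}b_t\big(\lambda\xi_t-\lambda^2H^2/8\big)\Big\}\le1,\qquad\text{hence}\qquad \mathbb Ee^{\lambda\sum_tb_t\xi_t}\le e^{\lambda^2H^2M/8}.$$

With $\lambda=\pm4\sqrt{\ell/M}/H$, Markov's inequality yields $\mathbb P\{|\sum_tb_t\xi_t|>H\sqrt{\ell M}\}\le2e^{-2\ell}$. If the stage is completed, this is the sum in (7). The same argument applies with $b_t\equiv1$ and $M=T$.

The total failure probability is at most $2Te^{-\ell}+2(SAT+1)e^{-2\ell}\le6SATe^{-\ell}<\delta$. ∎

## E Deterministic consequences

**Lemma 4** (Approximate optimism). *On $\mathcal E$, for every $t\le T+1$ we have $\widetilde Q_t\ge Q^*-H\varepsilon$ entrywise, and hence $\widetilde V_t\ge V^*-H\varepsilon$.*

*Proof.* The claim holds initially. Suppose it holds at all times up to the commit of a stage $I$ of pair $x$. Then $Y_t\ge Q^*(x)+\xi_t-\gamma H\varepsilon$ for every $t\in I$. Also $U\ge Q^*(x)+H$. Insert these bounds in (3), and apply (6), (7), and $c\ge1$:

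$$Z_I-Q^*(x)\ \ge\ H\Big(\frac n{N_I}-2c\sqrt{\frac\ell{N_I}}\Big)-\gamma H\varepsilon\ \ge\ -\varepsilon-\gamma H\varepsilon\ =\ -H\varepsilon .$$

The second step is the AM–GM inequality $2c\sqrt{\ell/N_I}\le n/N_I+c^2\ell/n$. Thus every commit preserves the claim. ∎

**Lemma 5** (Total temporal-difference error). *On $\mathcal E$,*

$$\sum_{t=1}^T\big[\widetilde Q_t(x_t)-Y_t\big]\le U\Big(SAL+\frac{3T}L+nK\Big)+cH\ell\sqrt{KT}.$$

*Proof.* Sums over $I$ range over the $K$ completed stages, so $\sum_I|I|\le T$. At most $SAL$ visits belong to a stage numbered zero, and for these $\widetilde Q_t(x_t)=U$. At any other visit, $\widetilde Q_t(x_t)=Z_I$, where $I$ is the preceding stage of the same pair. By Lemma 1(c), each $I$ arises in this way at most $(1+3/L)|I|$ times. Since $0\le Z_I\le U$,

$$\sum_{t=1}^T\widetilde Q_t(x_t)\le USAL+\frac{3UT}L+\sum_I|I|Z_I.$$

By (3), (6), and $|I|\le N_I$,

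$$|I|Z_I\le nU+\sum_{t\in I}Y_t+cH\ell\sqrt{|I|}.$$

Sum this over $I$. The stages are disjoint and the targets are nonnegative, so $\sum_I\sum_{t\in I}Y_t\le\sum_{t\le T}Y_t$. Cauchy–Schwarz gives $\sum_I\sqrt{|I|}\le\sqrt{KT}$, which completes the proof. ∎
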